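# Optimality conditions for infinite horizon control problems with one-sided control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Undiscounted infinite horizon control problems for possibly unstable semilinear parabolic equations are studied under the dissipative stabilizability assumption of Casas and Kunisch. Their first order theorem needs a ball of admissible controls around zero. Here only the nonnegative part of an $L^\infty$ ball is required. For nonnegative controls, every local solution with nonzero control has an adjoint state, although Robinson's constraint qualification may fail and all adjoint states may be unbounded. For the bounds $0\le u\le\beta$, second order sufficient conditions are proved under detectability and an integral transversality condition, provided that the adjoint state decays or that the nonlinearity satisfies $f''\le C|y|$ near zero. Matching necessary conditions hold under further hypotheses on the nonlinearity and the linearized equation. Five examples delimit the results.

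**AMS subject classifications.** 35B40, 35K58, 49K20

**Key words.** Semilinear parabolic equations, infinite horizon, nonnegative controls, transversality, optimality conditions.

## 1. Introduction

This paper is concerned with first and second order optimality conditions on an infinite horizon when the control may be able to push in one direction only. We formulate the problem first and compare with the literature afterwards. The state equation is
$$
\begin{cases}\partial_ty+Ay+f(x,t,y)=g+u\chi_\omega&\text{in }Q=\Omega\times(0,\infty),\\ \partial_{n_A}y=0\ \text{ on }\partial\Omega\times(0,\infty),\qquad y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.1}
$$
Here $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded Lipschitz domain and $y_0\in L^\infty(\Omega)$. The operator $Ay=-\sum\partial_{x_j}(a_{ij}(x)\partial_{x_i}y)$ is uniformly elliptic with bounded measurable coefficients, not necessarily symmetric. The Carathéodory function $f$ is $C^2$ in $y$, with derivatives $f'$ and $f''$. For some $\Lambda_f\ge0$ and every $M$,
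$$
f(x,t,0)=0,\qquad f'\ge-\Lambda_f,\qquad |f'|+|f''|\le C_M\ \text{ if }|y|\le M.\tag{1.2}
$$

The control set $\omega\subset\Omega$ and the observation set $\omega_s\subset\Omega$ have positive measure. With $Q_\omega=\omega\times(0,\infty)$, $Q_s=\omega_s\times(0,\infty)$ and $\nu>0$, the problem reads
$$
\text{(P)}\qquad\min_{(y,u)\in\mathcal A_{ad}}J(y,u)=\frac12\|y-y_d\|^2_{L^2(Q_s)}+\frac\nu2\|u\|^2_{L^2(Q_\omega)}.
$$
The set $\mathcal A_{ad}$ consists of the solutions of (1.1) with $y\in W(0,\infty)\cap L^\infty(Q)$ and
$$
u\in U_{ad}=\{u\in L^2(Q_\omega):u(t)\in K_{ad}\text{ for a.a. }t\}.
$$
Local solutions are understood in $L^2(Q)\times L^2(Q_\omega)$. The data $g$ and $y_d\chi_{\omega_s}$ belong to $X=L^2(Q)\cap L^p(0,\infty;L^2(\Omega))$, where $p\ge2$ and $p>4/(4-n)$. By interpolation we may take $p<\infty$.

The set $K_{ad}\subset L^2(\omega)$ is closed, convex and bounded. We assume throughout that, for some $\gamma>0$,
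$$
\{v\in L^2(\omega):0\le v\le\gamma\}\subset K_{ad}.\tag{1.3}
$$
The model case is
$$
K_{ad}=\{v\in L^2(\omega):0\le v\le\beta\},\qquad0<\beta<\infty.\tag{1.4}
$$
Some results use one of the conditions
$$
f''(x,t,y)\le C|y|\quad\text{for }|y|\le1,\tag{1.5}
$$
$$
|f''(x,t,y)|\le C|y|\quad\text{for }|y|\le1.\tag{1.6}
$$
Both hold for $f=c(x,t)y+f_0(y)$ with $f_0$ smooth and odd.

The closest earlier work is that of Casas and Kunisch [5]. Under stabilizability and detectability assumptions they verify Robinson's constraint qualification, obtain an adjoint state in $W(0,\infty)$ [5, Theorem 3.5], and derive second order sufficient conditions. They require $K_{ad}$ to contain a ball centered at zero, so that a stabilizing feedback is eventually admissible. This excludes (1.4). A vanishing lower bound is allowed in [4, 8], but there $f$ is monotone and the elliptic operator is coercive, so the linearized equation is stable. That signed controls obstruct controllability is classical [2], as is the possible failure of adjoint states to vanish at infinity [6].

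We prove the following, under the stabilizability inequality (2.1).

- If $K_{ad}$ satisfies (1.3) and contains a single nonzero nonpositive function, every local solution has an adjoint state in $W(0,\infty)$. This contains [5, Theorem 3.5], and detectability is not needed.
- If all elements of $K_{ad}$ are nonnegative, every local solution with $\bar u\ne0$ has an adjoint state $\bar\varphi$ whose negative part tends to zero. No further condition on $f$ is imposed.
- This adjoint state can be chosen with $\int_0^\infty(1+\|\bar\varphi(t)\|_{L^2(\Omega)}^2)^{-1}dt=\infty$. The only possible exception occurs when (1.6) fails and the norm of the positive solution of the linearized equation lies in $L^2\setminus L^1$.
- For (1.4), assume detectability and this transversality condition. Then positivity of the Hessian of the Lagrangian on the critical cone implies quadratic growth if $\bar\varphi$ decays, or if (1.5) holds. In the second case $\bar\varphi$ may be unbounded.

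A matching necessary condition is given in Theorem 4.3. It does not cover limit operators with two or more nonpositive eigenvalues.

Our proofs replace the constraint qualification by the order structure of the equation. The variational inequality controls $\bar\varphi^-$, and a Harnack inequality reduces the rest of $\bar\varphi$ to a scalar function. This use of positive solutions is borrowed from the theory of principal Floquet bundles [7]. The penalization in Section 3 is classical [9], and (3.11) is the Cauchy type formula of [1]. The truncation of $f$ and the contradiction scheme of Theorem 4.2 follow [5]; see also [3].

Section 2 collects estimates for the state equation and its linearization. Sections 3 and 4 treat first and second order conditions. Section 5 contains the examples.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. Controls are extended by zero, $w=w^+-w^-$, and $Q_T=\Omega\times(0,T)$. We regard $A$ and $A^*$ as operators from $H^1(\Omega)$ to $H^1(\Omega)^*$, which incorporates the boundary conditions. Finally,
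$$
W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*),
$$
and $W_{loc}$ consists of the functions that belong to $W(0,T)$ for all $T<\infty$.

## 2. The state equation and its linearization

**Assumption.** There exist $\kappa,\mu>0$ such that
$$
\langle Aw,w\rangle-\Lambda_f\|w\|^2+\kappa\|w\|^2_{L^1(\omega)}\ge\mu\|w\|^2_{H^1(\Omega)}\qquad\forall w\in H^1(\Omega).\tag{2.1}
$$
Only for the sufficient second order conditions do we also use
$$
\langle Aw,w\rangle-\Lambda_f\|w\|^2+\kappa\|w\|^2_{L^1(\omega_s)}\ge\mu\|w\|^2_{H^1(\Omega)}\qquad\forall w\in H^1(\Omega).\tag{2.2}
$$

These follow from the stabilizability and detectability assumptions of [5]. Indeed, by [5, (2.3)] the form $\langle Aw,w\rangle-\Lambda_f\|w\|^2+(\chi_\omega\Pi w,w)$ is coercive on $H^1(\Omega)$ for some $\Pi\in\mathcal L(L^2(\Omega),L^2(\omega))$. Moreover,
$$
|(\chi_\omega\Pi w,w)|\le C\|w\|\,\|w\|_{L^4(\Omega)}^{2/3}\|w\|_{L^1(\omega)}^{1/3}.
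$$
Young's inequality gives (2.1), and (2.2) is obtained in the same way.

The semigroups $e^{-tA}$ and $e^{-tA^*}$ are positive and preserve constants and integrals. Both satisfy
$$
\|e^{-tA}w\|_\infty\le C(1+t^{-n/4})\|w\|;\tag{2.3}
$$
see [10, Chapters 4 and 6]. The function $(1+t^{-n/4})e^{-t}$ belongs to $L^1\cap L^{p'}$. Hence, for $z\in W(0,\infty)$ and $h=\partial_tz+Az+z$, Duhamel's formula gives
$$
\|z\|_{L^2(0,\infty;L^\infty)}\le C\big(\|z(0)\|_\infty+\|h\|_{L^2(Q)}\big),\qquad
\|z\|_{L^\infty(Q)}\le C\big(\|z(0)\|_\infty+\|h\|_{X}\big).\tag{2.4}
$$
If $z(0)\in L^\infty(\Omega)$ and $h\in X$, it also shows that $z\in C((0,\infty);L^\infty(\Omega))$ and $\|z(t)\|_\infty\to0$. This applies to every feasible state. The analogous statements hold for backward equations and, after a cut-off, locally in time.

For a potential with $|c|\le L$, let $U(t,s)$ be the evolution operator of $\partial_t+A+c$. The comparison principle yields
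$$
e^{-L(t-s)}e^{-(t-s)A}w\le U(t,s)w\le e^{L(t-s)}e^{-(t-s)A}w\qquad\text{for }w\ge0,\tag{2.5}
$$
and likewise for $U(t,s)^*$. We set $Z(t)=U(t,0)1$ and $\zeta(t)=\|Z(t)\|$.

**Lemma 2.1.** *There exist $\tau$ and $C$, depending only on $A$, $\Omega$ and $L$, such that*
$$
C^{-1}\int_\Omega w\,dx\le U(t+\tau,t)w\le C\int_\Omega w\,dx\qquad\text{for }w\ge0,\tag{2.6}
$$
*and the same holds for $U(t+\tau,t)^*$. Moreover, for $t\ge s\ge0$,*
$$
\frac{\zeta(t)}C\le Z(t)\le C\zeta(t),\qquad \frac{e^{-L(t-s)}}C\le\frac{\zeta(t)}{\zeta(s)}\le Ce^{L(t-s)},\qquad\|U(t,s)\|\le C\frac{\zeta(t)}{\zeta(s)}.\tag{2.7}
$$

*Proof.* By (2.3) and duality, $e^{-A}$ maps $L^1$ to $L^2$ and $L^2$ to $L^\infty$. On functions of mean zero, $e^{-tA}$ decays exponentially in $L^2$. Thus, for some $\lambda>0$,
$$
\Big\|e^{-tA}w-\frac1{|\Omega|}\int_\Omega w\,dx\Big\|_\infty\le Ce^{-\lambda t}\|w\|_{L^1(\Omega)}\qquad(t\ge2).
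$$
For large $\tau$, this and (2.5) give (2.6).

The first claim of (2.7) follows from (2.6) for $t\ge\tau$, and from (2.5) for $t\le\tau$. The second follows from the first and (2.5). The third is then clear for $t\le s+\tau$. For larger $t$, use $|U(s+\tau,s)w|\le C\|w\|Z(s+\tau)/\zeta(s)$ and positivity. $\square$

Define
$$
\Theta(t)=\begin{cases}1+\int_0^t\zeta^2\,ds&\text{if }\zeta\notin L^2(0,\infty),\\ \int_t^\infty\zeta^2\,ds&\text{if }\zeta\in L^2(0,\infty),\end{cases}\qquad\qquad\sigma=\frac{\sqrt\Theta}{\zeta}.
$$
From (2.7) and $\sigma^{-2}=|(\log\Theta)'|$ we get
$$
\inf\sigma>0,\qquad\int_0^\infty\sigma^{-2}\,dt=\infty.\tag{2.8}
$$
Also by (2.7), $\zeta\in L^1$ implies $\zeta\in L^2$.

From now on $(\bar y,\bar u)\in\mathcal A_{ad}$ is fixed, and
$$
\bar c=f'(\cdot,\cdot,\bar y),\qquad\bar r=(\bar y-y_d)\chi_{\omega_s}.
$$
Unless stated otherwise, $U$, $Z$, $\zeta$ and $\sigma$ refer to $\bar c$.

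**Remark 2.2.** Suppose that
$$
A=A^*\quad\text{and}\quad f'(\cdot,t,0)\to c_\infty\text{ in }L^\infty(\Omega)\text{ as }t\to\infty.\tag{2.9}
$$
Let $\lambda_1\le\lambda_2\le\dots$ be the eigenvalues of $A+c_\infty$, and let $\xi\ge0$ be a first eigenfunction. By (2.6), $\xi$ lies between two positive constants. Then $m=(Z,\xi)$ is comparable to $\zeta$, and $m'/m\to-\lambda_1$. So $\zeta$ decays uniformly exponentially if $\lambda_1>0$, and grows uniformly exponentially if $\lambda_1<0$.

Next we truncate $f$. Put $M=\|\bar y\|_{L^\infty(Q)}+1$. Choose a bounded $\eta\in C^2(\mathbb R)$ with $\eta(s)=s$ for $|s|\le M$, $0\le\eta'\le1$, and $\eta''$ bounded. Then $f_M(x,t,y)=f(x,t,\eta(y))$ satisfies $f_M'\ge-\Lambda_f$ and $|f_M'|,|f_M''|\le L$ for some $L\ge1$. Let $\mathcal A_M$ be the set of pairs in $W(0,\infty)\times U_{ad}$ that solve (1.1) with $f_M$ in place of $f$. For a pair $(y,u)$ we write
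$$
z=y-\bar y,\qquad v=u-\bar u,\qquad\rho=\|z\|_{L^2(Q)}+\|v\|_{L^2(Q_\omega)}.
$$

**Lemma 2.3.** *If $(y,u)\in\mathcal A_{ad}\cup\mathcal A_M$ and $\rho$ is small enough, then $\|z\|_{L^\infty(Q)}\le1$, the pair belongs to both sets, and*
$$
\|z\|_{W(0,\infty)}+\|z\|_{L^2(0,\infty;L^\infty)}\le C\rho.\tag{2.10}
$$
*If $(\bar y,\bar u)$ is a local solution of* (P), *there is $\delta>0$ such that it minimizes $J$ among all $(y,u)\in\mathcal A_M$ with $\|y-\bar y\|_{L^2(Q)}\le\delta$.*

*Proof.* We have $\partial_tz+Az+\tilde cz=v$ and $z(0)=0$, with a bounded potential $\tilde c\ge-\Lambda_f$. The energy estimate gives $\sup_t\|z(t)\|\le C\rho$. By comparison, $|z|$ is dominated by the solution of
$$
\partial_tw+Aw+w=(\Lambda_f+1)|z|+|v|,\qquad w(0)=0.
$$
Since $K_{ad}$ is bounded, (2.4) yields $\|z\|_{L^\infty(Q)}\le C(\rho+\rho^{2/p})$. For small $\rho$ we thus have $|y|\le M$ and $|\tilde c|\le L$, and (2.10) follows.

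If the last claim were false, there would be $(y_k,u_k)\in\mathcal A_M$ with $y_k\to\bar y$ in $L^2(Q)$ and $J(y_k,u_k)<J(\bar y,\bar u)$. Then $\limsup\|u_k\|_{L^2(Q_\omega)}\le\|\bar u\|_{L^2(Q_\omega)}$, and the equation gives $u_k\rightharpoonup\bar u$. Hence $u_k\to\bar u$ strongly, and the first part contradicts local optimality. $\square$

## 3. First-order optimality conditions

We call $\bar\varphi\in W_{loc}$ an *adjoint state* if
$$
-\partial_t\bar\varphi+A^*\bar\varphi+\bar c\bar\varphi=\bar r,\tag{3.1}
$$
$$
(\bar\varphi(t)+\nu\bar u(t),v-\bar u(t))\ge0\qquad\forall v\in K_{ad},\ \text{for a.a. }t.\tag{3.2}
$$
Every adjoint state belongs to $C([0,\infty);L^\infty(\Omega))$. The definition includes no condition at infinity. The relevant one will be
$$
\int_0^\infty\frac{dt}{1+\|\bar\varphi(t)\|^2}=\infty.\tag{3.3}
$$
It implies
$$
\liminf_{t\to\infty}\|\bar\varphi(t)\|\,\|z(t)\|=0\qquad\forall z\in W(0,\infty),\tag{3.4}
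$$
since otherwise $\|\bar\varphi(t)\|^{-2}\le C\|z(t)\|^2$ for large $t$.

The next lemma takes the place of the constraint qualification.

**Lemma 3.1.** *Let $\varphi\in W_{loc}$ satisfy (3.1)–(3.2) with $(\bar c,\bar r,\bar u)$ replaced by $(c,r,u)$, where $c\ge-\Lambda_f$, $|c|\le L$, $r\in X$ and $u\in U_{ad}$. Put*
$$
e(t)=\|\varphi^-(t+\tau)\|+\|r\|_{L^2(t,t+\tau;L^2)}.
$$
*Then, for all $t$,*
$$
\|\varphi(t)\|\int_\Omega w\,dx\le C\big[(\varphi(t),w)^++e(t)\|w\|\big]\qquad\text{for }0\le w\in L^2(\Omega),\tag{3.5}
$$
$$
\|\varphi(t)\|_\infty\le C\big(\|\varphi^-(t+\tau)\|+\|r\|_{L^p(t,t+\tau;L^2)}\big)\qquad\text{if }\varphi^-(t)\ne0.\tag{3.6}
$$
*If in addition $\sup_t\|\varphi^-(t)\|<\infty$, or if $\varphi$ satisfies (3.3), then*
$$
\|\varphi^-(t)\|^2+\int_t^\infty\|\varphi^-\|^2_{H^1(\Omega)}\,ds\le C\int_t^\infty\big(\|u\|^2+\|r\|^2\big)\,ds.\tag{3.7}
$$
*The constants depend on $(c,r,u)$ only through bounds for $\|r\|_X$ and $\|u\|_{L^2(Q_\omega)}$.*

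*Proof.* With $U$ associated to $c$, write $\varphi(t)=\pi+q$, where
$$
\pi=U(t+\tau,t)^*\varphi^+(t+\tau),\qquad q=-U(t+\tau,t)^*\varphi^-(t+\tau)+\int_t^{t+\tau}U(s,t)^*r(s)\,ds.
$$
By (2.6), $\sup\pi\le C\inf\pi$. Furthermore $\|q\|\le Ce(t)$, and by (2.3) and (2.5), $\|q\|_\infty$ is bounded by the right hand side of (3.6). The inequality
$$
(\inf\pi)\int_\Omega w\,dx\le(\varphi(t),w)+\|q\|\|w\|
$$
gives (3.5). If $\varphi^-(t)\neq0$, then $\inf\pi\le\|q\|_\infty$, which gives (3.6).

By (1.3) we may insert $v=\gamma\chi_{\omega\cap\{\varphi(t)<0\}}$ in the variational inequality. This yields
$$
\gamma\|\varphi^-(t)\|_{L^1(\omega)}\le\|u(t)\|\big(\|\varphi(t)\|+\nu\gamma|\omega|^{1/2}\big).
$$
The left hand side vanishes unless $\varphi^-(t)\ne0$. Therefore (3.6) implies
$$
\|\varphi^-(t)\|_{L^1(\omega)}\le C\|u(t)\|\big(1+\|\varphi^-(t+\tau)\|\big)\qquad\text{for a.a. }t.
$$
Set $N=\|\varphi^-\|^2$ and $b=\|u\|^2+\|r\|^2$. Testing the equation with $-\varphi^-$ and applying (2.1) to $\varphi^-$, we obtain
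$$
-N'(t)+\mu\|\varphi^-(t)\|^2_{H^1(\Omega)}\le C\|u(t)\|^2N(t+\tau)+Cb(t).\tag{3.8}
$$

Fix $T$ and let $B_T(t)=\max_{t\le s\le T+\tau}e^{-\mu s}N(s)$. Multiplying (3.8) by $e^{-\mu t}$ and integrating gives, for $t\le T$,
$$
B_T(t)\le B_T(T)+C\int_t^T\|u\|^2B_T\,ds+Ce^{-\mu t}\int_t^\infty b\,ds.
$$
Here we used that the right hand side is nonincreasing in $t$. Since $\|u\|^2$ is integrable, Gronwall's inequality yields
$$
B_T(t)\le CB_T(T)+Ce^{-\mu t}\int_t^\infty b\,ds.
$$

Under either hypothesis, $\liminf_{T\to\infty}B_T(T)=0$. This is clear if $N$ is bounded. Under (3.3) it follows from $\max_{[T,T+\tau]}\|\varphi\|\le C(1+\|\varphi(T+\tau)\|)$ and $\liminf e^{-\mu t}\|\varphi(t)\|^2=0$. Hence $N(t)\le C\int_t^\infty b\,ds$. Integrating (3.8) over $(t,\infty)$ completes the proof. $\square$

We can now prove the main first order result.

**Theorem 3.2.** *Assume (1.3) and (2.1), and let $(\bar y,\bar u)$ be a local solution of* (P). *Then at least one of the following statements holds.*

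*(a) There exists an adjoint state with*
$$
\bar\varphi^-\in L^2(0,\infty;H^1(\Omega)),\qquad\lim_{t\to\infty}\|\bar\varphi^-(t)\|_\infty=0.\tag{3.9}
$$
*Moreover, $\|\bar\varphi(t_j)\|_\infty\to0$ whenever $t_j\to\infty$ and $\bar\varphi^-(t_j)\ne0$.*

*(b) There exists a strictly positive solution $\psi\in W_{loc}$ of $-\partial_t\psi+A^*\psi+\bar c\psi=0$ such that $\bar u(t)$ minimizes $(\psi(t),\cdot)$ over $K_{ad}$ for a.a. $t$.*

*Proof.* We split the proof into three steps.

*Step I – Penalization.* For $k\in\mathbb N$ we minimize
$$
J(y,u)+\frac12\|y-\bar y\|^2_{L^2(Q)}+\frac k2\|h\|^2_{L^2(Q)},\qquad h=\partial_ty+Ay+f_M(\cdot,\cdot,y)-g-u,
$$
over the pairs in $W(0,\infty)\times U_{ad}$ with $y(0)=y_0$, $h\in L^2(Q)$ and $\|y-\bar y\|_{L^2(Q)}\le\delta$. Here $\delta$ is taken from Lemma 2.3.

Sublevel sets are bounded in $W(0,\infty)\times L^2(Q_\omega)$, and $W(0,T)$ embeds compactly in $L^2(Q_T)$. Hence a minimizer $(y_k,u_k)$ exists, with residual $h_k$ and value at most $J(\bar y,\bar u)$.

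Since $h_k\to0$, all weak accumulation points of $(y_k,u_k)$ lie in $\mathcal A_M$. Lemma 2.3 gives $\liminf J(y_k,u_k)\ge J(\bar y,\bar u)$. Consequently $y_k\to\bar y$ in $L^2(Q)$ and $J(y_k,u_k)\to J(\bar y,\bar u)$. As in the proof of that lemma, $u_k\to\bar u$ in $L^2(Q_\omega)$.

*Step II – The penalized optimality system.* Put
$$
\varphi_k=-kh_k,\qquad c_k=f_M'(\cdot,\cdot,y_k),\qquad r_k=(y_k-y_d)\chi_{\omega_s}+y_k-\bar y.
$$
The $r_k$ are bounded in $X$ and converge to $\bar r$ in $L^2(Q)$. Variation of $u$ shows that $(\varphi_k,u_k)$ satisfies (3.2).

For large $k$ the constraint involving $\delta$ is inactive. Variation of $y$ then gives
$$
\int_Q\varphi_k(\partial_tz+Az+z)\,dx\,dt=\int_Q\big(r_k+(1-c_k)\varphi_k\big)z\,dx\,dt
$$
for all $z\in W(0,\infty)$ with $z(0)=0$ and $\partial_tz+Az\in L^2(Q)$. The functions $\partial_tz+Az+z$ exhaust $L^2(Q)$. So $\varphi_k$ coincides with the solution $\phi\in W(0,\infty)$ of
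$$
-\partial_t\phi+A^*\phi+\phi=r_k+(1-c_k)\varphi_k.
$$
Thus all of Lemma 3.1 applies to $\varphi_k$, with constants independent of $k$.

*Step III – Passage to the limit.* Let $m_k=(\varphi_k,1)$. By (3.7) and by (3.5) with $w=1$,
$$
\|\varphi_k^-(t)\|\le C,\qquad\|\varphi_k(t)\|\le C(1+|m_k(t)|).
$$
Since $m_k'=(c_k\varphi_k-r_k,1)$, it follows that $|m_k'|\le C(1+|m_k|+\|r_k\|)$. Put $a_k=1+|m_k(0)|$. By Gronwall's inequality and the energy estimate, $\varphi_k/a_k$ is bounded in $W(0,T)$ for every $T$. We may assume that $c_k\to\bar c$ a.e.

If $a_k$ has a bounded subsequence, then a subsequence of $\varphi_k$ converges weakly in every $W(0,T)$, and strongly in every $L^2(Q_T)$. The limit is an adjoint state with $\sup_t\|\bar\varphi^-(t)\|<\infty$. Now (3.6) and (3.7) give (a).

Otherwise a subsequence of $\varphi_k/a_k$ converges to a solution $\psi\ge0$ of the homogeneous equation with $(\psi(0),1)=1$. Then $\psi(t)\ne0$ for all $t$, so $\psi$ is strictly positive by (2.6). Dividing the variational inequality by $a_k$ and passing to the limit gives (b). $\square$

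**Corollary 3.3.** *Under the assumptions of Theorem 3.2 the following hold.*

1. *If $K_{ad}$ contains a function $v_0\le0$ with $v_0\ne0$, there is an adjoint state in $W(0,\infty)$.*
2. *If all elements of $K_{ad}$ are nonnegative and $\bar u\ne0$, then (a) holds. In particular, either $\bar u$ vanishes after a finite time, or $\liminf_{t\to\infty}\|\bar\varphi(t)\|_\infty=0$.*

*Proof.* 1. In case (b) we would have $(\psi(t),\bar u(t))\le(\psi(t),v_0)$. Since $\sup\psi(t)\le C\inf\psi(t)$, this bounds $\|\bar u(t)\|$ from below by a positive constant, which is impossible. So (a) holds, and $e\in L^2\cap L^\infty$.

Taking $v=v_0$ in (3.2) and $w=-v_0$ in (3.5), we find
$$
\|\bar\varphi(t)\|\le C_1\big(\|\bar u(t)\|\|\bar\varphi(t)\|+\|\bar u(t)\|+e(t)\big).
$$
The set $E=\{t:C_1\|\bar u(t)\|>1/2\}$ has finite measure. Outside $E$, the function $\|\bar\varphi\|$ is bounded and square integrable. Every interval of length $|E|+1$ meets the complement of $E$ in positive measure, so the backward energy estimate bounds $\|\bar\varphi\|$ everywhere. Hence $\bar\varphi\in L^2(Q)$, and (3.1) gives $\bar\varphi\in W(0,\infty)$.

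2. Since $0\in K_{ad}$, case (b) forces $\bar u=0$. Finally, (3.2) with $v=0$ shows that $\bar\varphi^-(t)\ne0$ for a.a. $t$ with $\bar u(t)\ne0$. $\square$

The next theorem bounds the whole adjoint state in terms of the linearized equation.

**Theorem 3.4.** *Let the assumptions of Theorem 3.2 hold.*

1. *If $\zeta\notin L^2(0,\infty)$, every adjoint state with (3.9) satisfies*
$$
\|\bar\varphi(t)\|\le C\sigma(t)\qquad\forall t\ge0.\tag{3.10}
$$
2. *If $\zeta\in L^1(0,\infty)$, or if $\zeta\in L^2(0,\infty)$ and (1.6) holds, then*
$$
\bar\varphi(t)=\int_t^\infty U(s,t)^*\bar r(s)\,ds\tag{3.11}
$$
*is an adjoint state satisfying (3.9) and (3.10). Here $\bar u=0$ is allowed.*

*In both cases (3.3) holds. Moreover, $\bar\varphi\in W(0,\infty)$ if, for some $\lambda>0$, either $\zeta(s)\le Ce^{-\lambda(t-s)}\zeta(t)$ for all $t\ge s$, or $\zeta(t)\le Ce^{-\lambda(t-s)}\zeta(s)$ for all $t\ge s$.*

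*Proof.* By (2.8), the bound (3.10) implies (3.3).

1. We have $(\bar\varphi,Z)'=-(\bar r,Z)$. Hence (3.5) with $w=Z(t)/\zeta(t)$ gives
$$
\|\bar\varphi(t)\|\le\frac C{\zeta(t)}\Big(1+\int_0^t\zeta\|\bar r\|\,ds\Big)+Ce(t).
$$
The Cauchy–Schwarz inequality yields (3.10). In the case of exponential growth, Young's convolution inequality gives $\bar\varphi\in L^2(Q)$, and hence $\bar\varphi\in W(0,\infty)$.

2. By (2.7), the integral (3.11) converges and
$$
\|\bar\varphi(t)\|\le\frac C{\zeta(t)}\int_t^\infty\zeta\|\bar r\|\,ds.
$$
Thus $\bar\varphi$ solves (3.1) and satisfies (3.10). In the case of exponential decay it belongs to $W(0,\infty)$.

To prove (3.2), take $u\in U_{ad}$, $T>0$ and $v=(u-\bar u)\chi_{(0,T)}$. Let $\bar y+z_s$ solve the truncated equation with control $\bar u+sv$. Then $z_s/s$ converges in every $L^\infty(Q_S)$ to the solution $z_v$ of
$$
\partial_tz+Az+\bar cz=v,\qquad z(0)=0.\tag{3.12}
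$$
For $t\ge T$, the function $z_s$ solves a homogeneous equation with a potential $\tilde c$. By comparison,
$$
|z_s(t)|\le C_T\,s\,Z(t)\exp\Big(\int_T^t\|\tilde c-\bar c\|_\infty\,dt'\Big).
$$
We have $|\tilde c-\bar c|\le L|z_s|$, and under (1.6) also $|\tilde c-\bar c|\le C(|\bar y|+|z_s|)|z_s|$. Recall that $\bar y\in L^2(0,\infty;L^\infty)$. So, as long as $|z_s|\le Z$ on $[T,t]$, the exponent is bounded independently of $s$ and $t$.

By continuity in time, $|z_s|\le C_T'sZ$ for all $t$ when $s$ is small. The perturbed pairs are therefore feasible, and $z_s/s\to z_v$ in $L^2(Q)$. Optimality and Fubini's theorem give
$$
0\le\int_0^\infty\big[(\bar r,z_v)+\nu(\bar u,v)\big]dt=\int_0^T(\bar\varphi+\nu\bar u,u-\bar u)\,dt.
$$
This is (3.2), and (3.9) follows from Lemma 3.1. $\square$

For $(y,u)\in\mathcal A_{ad}$, set $R=f(\cdot,\cdot,y)-f(\cdot,\cdot,\bar y)-\bar cz$. Let $J_T$ denote the cost on $(0,T)$. For every adjoint state, integration by parts gives
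$$
J_T(y,u)-J_T(\bar y,\bar u)+(\bar\varphi(T),z(T))=\int_0^T\Big[(\bar\varphi+\nu\bar u,v)+\frac12\|z\|^2_{L^2(\omega_s)}+\frac\nu2\|v\|^2-(\bar\varphi,R)\Big]dt.\tag{3.13}
$$

**Corollary 3.5.** *Assume (1.3) and (2.1). Let $f$ be linear in $y$, and let all elements of $K_{ad}$ be nonnegative. A feasible pair with $\bar u\ne0$ solves* (P) *if and only if it has an adjoint state satisfying (3.3).*

*Proof.* Necessity follows from Corollary 3.3 and Theorem 3.4, since (1.6) holds. Sufficiency follows from (3.13) with $R=0$, together with (3.2) and (3.4). $\square$

## 4. Second-order optimality conditions

In this section $K_{ad}$ is given by (1.4), and $\bar\varphi$ is an adjoint state satisfying (3.3). Then $\bar u=\operatorname{Proj}_{[0,\beta]}(-\bar\varphi/\nu)$ in $Q_\omega$, and (3.9) holds by Lemma 3.1.

The critical cone $C_{(\bar y,\bar u)}$ consists of the solutions $(z,v)\in W(0,\infty)\times L^2(Q_\omega)$ of (3.12) such that
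$$
v\ge0\ \text{ where }\bar u=0,\qquad v\le0\ \text{ where }\bar u=\beta,\qquad(\bar\varphi+\nu\bar u)v=0\ \text{ a.e.}
$$
The Hessian of the Lagrangian is
$$
\mathcal H(z,v)=\|z\|^2_{L^2(Q_s)}+\nu\|v\|^2_{L^2(Q_\omega)}-\int_Q\bar\varphi f''(x,t,\bar y)z^2\,dx\,dt.
$$
The analysis in [5] rests on the property
$$
\lim_{t\to\infty}\|\bar\varphi(t)\|_\infty=0.\tag{4.1}
$$
Without it, even the existence of the last integral needs a proof. The point of the next lemma is that the sign constraint forces $z$ to be small wherever $\bar\varphi$ is large.

**Lemma 4.1.** *Assume (1.5) or (4.1). There is a function $\epsilon(S)$, tending to zero as $S\to\infty$, such that*
$$
\int_S^\infty\!\!\int_\Omega(\bar\varphi R)^+\,dx\,dt\le(\epsilon(S)+C\rho)\rho^2\tag{4.2}
$$
*for all $(y,u)\in\mathcal A_{ad}$ with $\rho$ small enough, and*
$$
\int_S^\infty\!\!\int_\Omega\big(\bar\varphi f''(x,t,\bar y)\big)^+z^2\,dx\,dt\le\epsilon(S)\big(\|z\|_{L^2(Q)}+\|v\|_{L^2(Q_\omega)}\big)^2\tag{4.3}
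$$
*for all $(z,v)\in C_{(\bar y,\bar u)}$. Under (1.6) or (4.1), the positive parts can be replaced by absolute values.*

*Proof.* Under (4.1) everything follows from $|R|\le Lz^2/2$ and $|f''(x,t,\bar y)|\le L$. Assume therefore (1.5), so that
$$
R^+\le C(|\bar y|+|z|)z^2.
$$

*Step I – A nonnegative weight.* Let $\phi\in W(0,\infty)$ solve
$$
-\partial_t\phi+A^*\phi+L\phi=2L\bar\varphi^-+|\bar r|.
$$
The right hand side is nonnegative and belongs to $X$. Hence $\phi\ge0$ and $\|\phi(t)\|_\infty\to0$.

The function $P=\bar\varphi+\phi$ satisfies $-\partial_tP+A^*P+LP\ge0$, so $\|P^-(t)\|$ is nondecreasing. Since $P^-\le\bar\varphi^-\to0$, we get $P\ge0$. Furthermore,
$$
r_P:=-\partial_tP+A^*P+\bar cP\in L^2(Q).
$$
Where $v<0$ we have $\bar u>0$, hence $\bar\varphi<0$ and $P\le\phi$. Therefore
$$
\int_QPv^-\,dx\,dt\le C\rho.
$$

*Step II – The bound $\sup_t(P(t),|z(t)|)\le C\rho$.* From $\partial_tz+Az+\bar cz=v-R$ we obtain
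$$
\frac d{dt}(P,z)\ge-(r_P,z)-(P,v^-+R^+),\qquad\frac d{dt}(P,z^-)\le-(r_P,z^-)+(P,v^-+R^+).
$$
The second relation is Kato's inequality, understood in integrated form. To derive it, test the equation with $Pj'(z)$, where $j$ is a smooth convex approximation of $s\mapsto s^-$. This is allowed because $P$ is bounded on each $Q_T$. Then use $\langle Az,Pj'(z)\rangle\ge\langle Aj(z),P\rangle$ and pass to the limit.

Integrate the first inequality over $(t,T)$ and the second over $(0,t)$. Since $|z|=z+2z^-$, the number $Y_T=\max_{t\le T}(P(t),|z(t)|)$ satisfies
$$
Y_T\le|(P(T),z(T))|+C\rho+3\int_0^T(P,R^+)\,dt.
$$
By (2.10),
$$
\int_S^T(P,R^+)\,dt\le CY_T\big(\|\bar y\|_{L^2(S,\infty;L^\infty)}+\rho\big)\rho.\tag{4.4}
$$
Taking $S=0$ and $\rho$ small, we can absorb the integral. By (3.4), $(P(T),z(T))\to0$ along a sequence $T\to\infty$. As $Y_T$ is nondecreasing, $\sup_TY_T\le C\rho$.

*Step III – Conclusion.* The inequality $(\bar\varphi R)^+\le PR^++\phi|R|$ and (4.4) give (4.2), with
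$$
\epsilon(S)=C\Big(\|\bar y\|_{L^2(S,\infty;L^\infty)}+\sup_{t\ge S}\|\phi(t)\|_\infty\Big).
$$
For a critical direction, Step II applies with $R=0$, and (2.10) follows from (2.4). Then $f''(x,t,\bar y)\le C|\bar y|$ gives (4.3) in the same way. Under (1.6), the estimates hold with $|R|$ and $|f''|$ as well. $\square$

Thus $\mathcal H$ is well defined on $C_{(\bar y,\bar u)}$, with values in $(-\infty,+\infty]$. Under (1.6) or (4.1) it is finite there, and continuous for the norm of $L^2(Q)\times L^2(Q_\omega)$.

### 4.1. Sufficient conditions

**Theorem 4.2.** *Assume (1.4), (2.1) and (2.2). Let $(\bar y,\bar u)\in\mathcal A_{ad}$ have an adjoint state satisfying (3.3), and suppose that (1.5) or (4.1) holds. If $\mathcal H(z,v)>0$ for all $(z,v)\in C_{(\bar y,\bar u)}\setminus\{(0,0)\}$, then there exist $\varepsilon,\delta>0$ such that*
$$
J(y,u)\ge J(\bar y,\bar u)+\frac\delta2\Big(\|y-\bar y\|^2_{L^2(Q)}+\|u-\bar u\|^2_{L^2(Q_\omega)}\Big)
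$$
*for all $(y,u)\in\mathcal A_{ad}$ with $\|y-\bar y\|_{L^2(Q)}+\|u-\bar u\|_{L^2(Q_\omega)}\le\varepsilon$.*

*Proof.* Suppose not. Then there are $(y_k,u_k)\in\mathcal A_{ad}$, with distances $0<\rho_k\to0$ and remainders $R_k$, such that
$$
J(y_k,u_k)<J(\bar y,\bar u)+\rho_k^2/k.
$$
Put $(z_k,v_k)=(y_k-\bar y,u_k-\bar u)/\rho_k$. By (2.10), a subsequence converges weakly in $W(0,\infty)\times L^2(Q_\omega)$ to a pair $(z,v)$. This pair satisfies (3.12) and the two sign conditions.

We may assume that $y_k\to\bar y$ a.e. Since $z_k\to z$ in $L^2(Q_S)$, Taylor's formula and dominated convergence give
$$
\rho_k^{-2}\int_{Q_S}\bar\varphi R_k\,dx\,dt\to\frac12\int_{Q_S}\bar\varphi f''(x,t,\bar y)z^2\,dx\,dt\qquad\forall S<\infty.\tag{4.5}
$$

For fixed $k$, let $T\to\infty$ in (3.13) along a sequence provided by (3.4). Using (4.2) and $(\bar\varphi+\nu\bar u)v_k\ge0$, we obtain
$$
\frac1{\rho_k}\int_{Q_S}(\bar\varphi+\nu\bar u)v_k+\frac12\|z_k\|^2_{L^2(Q_s)}+\frac\nu2\|v_k\|^2_{L^2(Q_\omega)}\le\frac1k+\frac1{\rho_k^2}\int_{Q_S}\bar\varphi R_k+\epsilon(S)+C\rho_k.
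$$
The right hand side is bounded in $k$. Hence $(\bar\varphi+\nu\bar u)v=0$, and $(z,v)$ is critical. Letting $k\to\infty$ and then $S\to\infty$, we find
$$
\limsup_{k\to\infty}\big(\|z_k\|^2_{L^2(Q_s)}+\nu\|v_k\|^2_{L^2(Q_\omega)}\big)\le\int_Q\bar\varphi f''(x,t,\bar y)z^2\,dx\,dt.
$$
By weak lower semicontinuity, $\mathcal H(z,v)\le0$, so $(z,v)=(0,0)$. The same inequality now shows that $z_k\to0$ in $L^2(Q_s)$ and $v_k\to0$ in $L^2(Q_\omega)$.

Finally, $z_k$ solves a linear equation with potential at least $-\Lambda_f$ and right hand side $v_k$. Testing it with $z_k$ and using (2.2) gives $z_k\to0$ in $L^2(Q)$. This contradicts the normalization. $\square$

### 4.2. Necessary conditions

**Theorem 4.3.** *Assume (1.4) and (2.1). Let $(\bar y,\bar u)$ be a local solution with an adjoint state satisfying (3.3), and suppose that (1.6) or (4.1) holds. Assume also one of the following:*

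1. *$\zeta\in L^1(0,\infty)$; or $\zeta\in L^2(0,\infty)$ and (1.6) holds.*
2. *$\zeta\notin L^2(0,\infty)$, $\bar u\ne0$, and (2.9) holds with $\lambda_2>0$.*

*Then $\mathcal H(z,v)\ge0$ for all $(z,v)\in C_{(\bar y,\bar u)}$.*

*Proof.* Call $v$ *radial with horizon $T$* if it is bounded, vanishes for $t>T$, satisfies $(\bar\varphi+\nu\bar u)v=0$, and $\bar u+sv\in U_{ad}$ for small $s>0$.

*Step I – Limits of feasible variations.* Suppose that, along a sequence $s\downarrow0$, we have
$$
(\bar y+z_s,\bar u+v_s)\in\mathcal A_M,\qquad(\bar\varphi+\nu\bar u)v_s=0,\qquad(z_s,v_s)/s\to(\tilde z,\tilde v)\ \text{ in }L^2(Q)\times L^2(Q_\omega).
$$
By Lemma 2.3, $(\tilde z,\tilde v)$ is critical. From (3.4), (3.13), (4.5) and Lemma 4.1 with absolute values,
$$
0\le\frac2{s^2}\big[J(\bar y+z_s,\bar u+v_s)-J(\bar y,\bar u)\big]\to\mathcal H(\tilde z,\tilde v).
$$

*Step II – Correction of radial directions.* We claim that there exist $T_*$ and $C$ with the following property. If $v$ is radial with horizon $T\ge T_*$ and $d>\|z_v(T)\|$, then there is a critical direction with
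$$
\mathcal H(\tilde z,\tilde v)\ge0,\qquad\|\tilde z-z_v\chi_{(0,T)}\|_{L^2(Q)}+\|\tilde v-v\|_{L^2(Q_\omega)}\le C\sigma(T)d.\tag{4.6}
$$
In case 1, take $(\tilde z,\tilde v)=(z_v,v)$. The proof of Theorem 3.4 provides the variations required in Step I, and (2.7) gives the estimate.

In case 2 we use a shooting argument, which needs two preparations.

First, $t\mapsto\|\bar\varphi^-(t)\|_{L^\infty(\omega)}$ is continuous, not identically zero, and tends to zero. It therefore takes values in $(0,\nu\beta)$ on some interval. So
$$
w=\min\{\bar u,\beta-\bar u\}\chi_{(0,T_0)}\ne0
$$
for some $T_0$, and both $w$ and $-w$ are radial. By Lemma 2.1, $0\le z_w\le C\zeta$ for all $t$, and $z_w\ge\zeta/C$ for $t\ge T_0+\tau$.

Second, let $z$ be the difference between a solution of the truncated equation and $\bar y$, on an interval $[t,t+\tau_1]$ where the controls agree. We assert that there exist $\tau_1,T_1,\delta_1>0$ such that
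$$
t\ge T_1,\quad\|z(t)\|_\infty\le\delta_1,\quad\inf z(t+\tau_1)\le0\le\sup z(t+\tau_1)\quad\Longrightarrow\quad\|z(t+\tau_1)\|_\infty\le\tfrac12\|z(t)\|_\infty.\tag{4.7}
$$
Indeed, let $\tilde c$ be the potential in the equation for $z$. For $\tau_1\ge1$, the spectral expansion of $A+c_\infty$, (2.3) and Duhamel's formula give $z(t+\tau_1)=a\xi+E$ with $a\in\mathbb R$ and
$$
\|E\|_\infty\le\Big(Ce^{-\lambda_2\tau_1}+\tau_1e^{2L\tau_1}\|\tilde c-c_\infty\|_{L^\infty(\Omega\times(t,t+\tau_1))}\Big)\|z(t)\|_\infty.
$$
The sign condition forces $|a|\inf\xi\le\|E\|_\infty$. To obtain (4.7), choose first $\tau_1$ large, and then $T_1$ large and $\delta_1$ small.

Now let $T\ge T_*=\max\{T_0,T_1\}$. Put $\alpha_*=C_2d/\zeta(T)$, where $C_2$ is independent of $T$ and so large that
$$
\inf\,(\alpha_*z_w\pm z_v)(T+\tau)>0.
$$
For $|\alpha|\le\alpha_*$, let $\bar y+z_{s,\alpha}$ solve the truncated equation with control $\bar u+s(v+\alpha w)$. This control is admissible for small $s$. Moreover, $z_{s,\alpha}/s\to z_v+\alpha z_w$ in every $L^\infty(Q_S)$, uniformly in $\alpha$.

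Consider the sets
$$
I^\pm=\{\alpha\in[-\alpha_*,\alpha_*]:\ \inf(\pm z_{s,\alpha}(t))>0\ \text{ for some }t\ge T\}.
$$
They are relatively open, and disjoint by the comparison principle. For small $s$ we have $\pm\alpha_*\in I^\pm$. By connectedness, some $\alpha(s)$ belongs to neither. Iterating (4.7) gives, with a fixed $\lambda>0$,
$$
\|z_{s,\alpha(s)}(t)\|_\infty\le Csd\,e^{-\lambda(t-T)}\qquad(t\ge T+\tau).
$$

These pairs therefore belong to $\mathcal A_M$. Along a sequence with $\alpha(s)\to\alpha$, Step I applies to
$$
(\tilde z,\tilde v)=(z_v+\alpha z_w,\ v+\alpha w).
$$
The norm of $\tilde z$ in $L^2(\Omega\times(T,\infty))$ is at most $Cd$. Also,
$$
|\alpha|\big(\|z_w\|_{L^2(Q_T)}+\|w\|_{L^2(Q_\omega)}\big)\le C\alpha_*\sqrt{\Theta(T)}\le C\sigma(T)d.
$$
Since $\inf\sigma>0$, (4.6) follows.

*Step III – Density.* Let $(z,v)$ be critical. By (2.8), there are $T_j\to\infty$ with $\sigma(T_j)\|z(T_j)\|\to0$.

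Truncate $v$ at the levels $\pm i$. Set it to zero for $t>T_j$, and also where $\bar u\in(0,1/i)\cup(\beta-1/i,\beta)$. This produces radial directions that converge to $v\chi_{(0,T_j)}$ as $i\to\infty$. Hence we can select radial $v_j$ with horizon $T_j$, and numbers $d_j>\|z_{v_j}(T_j)\|$, such that
$$
(z_{v_j}\chi_{(0,T_j)},v_j)\to(z,v)\ \text{ in }L^2(Q)\times L^2(Q_\omega),\qquad\sigma(T_j)d_j\to0.
$$
The corrected directions from (4.6) converge to $(z,v)$. The continuity of $\mathcal H$ on the cone finishes the proof. $\square$

**Remark 4.4.** Assume (1.4), (2.1), (2.2) and (2.9) with $\lambda_2>0$. If $\lambda_1=0$, assume (1.6) as well. By Remark 2.2, Corollary 3.3 and Theorem 3.4, every local solution with $\bar u\ne0$ then has an adjoint state to which both Theorems 4.2 and 4.3 apply. The necessary and sufficient conditions thus differ only by the strictness of the inequality, whatever the sign of $\lambda_1$.

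## 5. Examples

In all examples $A=-\partial_{xx}$, $\nu=1$, $y_0=0$, $\bar y=0$, and $K_{ad}$ is (1.4) with $\beta=1$. In the first four, $\Omega=\omega=\omega_s=(0,1)$, so (2.1) and (2.2) hold for every $\Lambda_f$.

The first three use a common construction. Given $f=f(t,y)$ and a function $\bar\varphi=\bar\varphi(t)\ge-1$, we set
$$
\bar u=\bar\varphi^-,\qquad g=-\bar u,\qquad y_d=\bar\varphi'-f'(t,0)\bar\varphi.
$$
Then $(0,\bar u)$ is feasible and $\bar\varphi$ is an adjoint state. In each case $0<\bar u<1$ for $0<t<1$, so any adjoint state equals $\bar\varphi$ there. Its spatial mean solves the same ordinary differential equation as $\bar\varphi$, and thus equals $\bar\varphi$ for all $t$.

**Example 5.1 (all adjoint states can be unbounded).** Let $f=y^3$. Take $\bar\varphi=t-1$ for $t\le1$, and $\bar\varphi=3(t^{1/3}-1)$ for $t\ge1$. Then $y_d\in X$, and (3.3) and (1.6) hold. Since $f''(0)=0$, Theorem 4.2 shows that $(0,\bar u)$ is a strict local solution.

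Every adjoint state is unbounded. In particular, Robinson's constraint qualification fails, because it would produce an adjoint state in $W(0,\infty)$ as in [5, Theorem 3.5].

**Example 5.2 (the exception in Theorem 3.4 occurs).** Let
$$
f=\frac{3y}{4(1+t)}-\vartheta(y),
$$
where $\vartheta$ is smooth, has compact support, and equals $y^2$ on $[-1,1]$. Then $\zeta=(1+t)^{-3/4}\in L^2\setminus L^1$. Take $\bar\varphi=(t-1)/2$ for $t\le2$, and $\bar\varphi=\zeta(2)/(2\zeta(t))$ for $t\ge2$.

Let $(y,u)$ be feasible with $|y|\le1$, and let $Y$ be the spatial mean of $y$. For $t>1$ we have $Y'+\bar cY\ge Y^2$. If $Y(T)>0$ for some $T\ge1$, then $Y$ stays positive and $(\zeta/Y)'\le-\zeta$. This is impossible because $\zeta\notin L^1$.

Hence $Y(T)\le0$ for all $T\ge1$. Since $R=-y^2$ and $\bar\varphi\ge-1/2$, identity (3.13) gives $J(y,u)\ge J(0,\bar u)$. So $(0,\bar u)$ is a local solution, but no adjoint state satisfies (3.3).

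**Example 5.3 (Theorem 4.2 fails without (1.5) and (4.1)).** Let $f=f(y)$ be any function satisfying (1.2), $f'(0)=0$ and $f''(0)>0$. Choose $0<a\le1$ and $\ell$ with $af''(0)\le1<\ell f''(0)$. Put $\bar\varphi=\min\{a(t-1),\ell\}$, which satisfies (3.3).

For a critical direction, both $v$ and the spatial mean of $z$ vanish for $t>1$. There $\|z(t)\|\le e^{-\pi^2(t-1)}\|v\|_{L^2(Q)}$. Consequently
$$
\mathcal H(z,v)\ge\|z\|^2_{L^2(Q)}+\Big(1-\frac1{4\pi^4}\Big)\|v\|^2_{L^2(Q)}.
$$

Now take $u=\bar u+s\chi_{(1/2,1)}(t)$ with small $s>0$. The state is constant in space, and $\varepsilon=y(1)\sim s/2$. For $t>1$ it solves $y'=-f(y)$. So the pair is feasible and $\|y\|^2_{L^2(Q)}=O(\varepsilon)$. By (3.13),
$$
J(y,u)-J(0,\bar u)=O(\varepsilon^2)+\int_0^\varepsilon\Big(\frac{\theta^2}{2f(\theta)}-\ell\Big)d\theta=\Big(\frac1{f''(0)}-\ell\Big)\varepsilon+o(\varepsilon)<0.
$$
Thus $(0,\bar u)$ is not a local solution. For $f=f(y)\in C^3$ with $f'(0)=0$, it follows that (3.3) and positivity of $\mathcal H$ are sufficient for all data exactly when $f''(0)\le0$.

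**Example 5.4 (the control $\bar u=0$ must be excluded).** Let $f=-y$, $g=0$ and $y_d=-e^{-t}$. The spatial mean of a feasible state solves $Y'=Y+\int_\Omega u\,dx$ with $Y(0)=0$. Hence $(0,0)$ is the only feasible pair.

By (3.2), an adjoint state would be nonnegative. Its spatial mean, however, has the form $(b-t)e^{-t}$. So there is no adjoint state.

**Example 5.5 (ordinary stabilizability cannot replace (2.1)).** Let $\Omega=\omega_s=(0,\pi)$, $\omega=(0,\pi/3)$ and $f=-2y$. With unconstrained controls, this heat equation is null controllable from $\omega$, and hence stabilizable.

The function $\psi=e^{-t}\cos x-2e^{-2t}$ belongs to $W(0,\infty)$ and solves the homogeneous adjoint equation. Let $\bar u$ be the characteristic function of $\{\psi<0\}\cap Q_\omega$, and let $g=-\bar u$. Then $\bar u=1$ for $t<\log2$, and $\bar u=0$ for $t>\log4$.

Every feasible pair satisfies $\int_{Q_\omega}\psi(u-\bar u)\,dx\,dt=0$, with a nonnegative integrand. So $(0,\bar u)$ is the only feasible pair. If an adjoint state existed, $\bar u=\operatorname{Proj}_{[0,1]}(-\bar\varphi)$ would be continuous in time with values in $L^\infty(\omega)$, which it is not.
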